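# Exact Border Points Suffice for Approximate Nearest-Neighbor Classification in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a training set of $n$ labeled points in $\mathbb{R}^d$ and a parameter $0<\varepsilon\le\frac12$, an *ε-classification* query asks for the class of some ε-approximate Euclidean nearest neighbor of a query point. The Chromatic AVD of Flores-Velazco and Mount answers these queries within bounds that depend on the number $k_\varepsilon$ of ε-border points. Its authors suggested that the number $k\le k_\varepsilon$ of *exact* border points is too small a parameter for this problem.

We show that $k$ suffices. Fix $d\ge3$ and a small $\delta>0$, and let $\alpha=\frac d2\big(1-\frac1{\lceil d/2\rceil}\big)$. For any number of classes and any $1\le m\le1/\varepsilon^{\alpha+\delta}$, we obtain space $O(km)$ and query time $O(\log(k/\varepsilon)+1/(m\varepsilon^{\alpha+\delta}))$, on a real RAM with floor and logarithm. This improves the entire space-time tradeoff of the Chromatic AVD, both in the size parameter and in the exponent of $1/\varepsilon$. The expected construction time is near-linear in $n$ and polynomial in $1/\varepsilon$.

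**Keywords and phrases** nearest-neighbor classification, border points, approximate nearest-neighbor searching, space-time tradeoffs

## 1 Introduction

The nearest-neighbor rule predicts the class of a query from a *training set* $P$ of $n$ points, each point $p$ carrying a *label* $l(p)$. The prediction for $q$ is the label of the closest training point, whose distance from $q$ we denote by $\mathsf d_{\rm nn}(q)$. Exact searching is expensive beyond the plane, so the rule is usually relaxed. A point $p\in P$ is an *ε-approximate nearest neighbor* (ε-ANN) of $q$ if $|q-p|\le(1+\varepsilon)\mathsf d_{\rm nn}(q)$. We call the label of any such point *valid* for $q$. The *ε-classification* problem is to preprocess $P$ so that a valid label can be reported for every $q\in\mathbb R^d$.

The exact rule depends on only part of $P$. Two points with different labels are *enemies*. A point is a *border point* if it lies, together with one of its enemies, on the boundary of an open ball containing no point of $P$. Let $K$ be the set of border points and let $k=|K|$. These points determine the boundaries between the classes, and $k$ may be far smaller than $n$. This paper asks whether ε-classification can be as cheap as the known methods for ε-ANN searching among only $k$ points.

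Throughout, distances are Euclidean and $d$ is constant. The points of $P$ are distinct, but need not be in general position. There may be any number of classes, provided there are at least two. We take $d\ge3$, since in the plane the Voronoi diagram of $K$ solves the problem exactly. As is usual with quadtrees, we work on a real RAM with floor and logarithm.

### 1.1 Related Work

**Standard ANN searching.** Any ε-ANN structure also classifies. Approximate Voronoi Diagrams (AVDs) give logarithmic query time [21] and a range of space-time tradeoffs [6]. The best published tradeoff that we know of is due to Arya, da Fonseca and Mount [4]. It has space $O(nm)$ and query time $O(\log n+1/(m\varepsilon^{d/2}))$, for $\log\frac1\varepsilon\le m\le1/(\varepsilon^{d/2}\log\frac1\varepsilon)$.

**Reducing the training set.** Output-sensitive algorithms find the border points [11, 14, 15], and $O(nk^2)$ time suffices [16]. However, an *approximate* nearest neighbor in $K$ may have an invalid label. Condensation heuristics that select $O(k)$ points [19] do not guarantee valid answers either. The coresets of [17] do, but their size bound depends on the spread of $P$. Proposition 4 shows that ε-ANN searching on a reduced set cannot give bounds in terms of $k$ and $\varepsilon$ alone.

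**The Chromatic AVD.** The closest work is by Flores-Velazco and Mount [18]. They call $p$ an *ε-border point* if $p$ and one of its enemies are ε-ANNs of a common point $q\in\mathbb R^d$. If there are $k_\varepsilon$ such points, then for $2\le\gamma\le1/\varepsilon$ they obtain

$$\text{Query time: } O\Big(\log(k_\varepsilon\gamma)+\frac1{(\varepsilon\gamma)^{(d-1)/2}}\Big)\qquad\text{Space: } O\Big(k_\varepsilon\gamma^d\log\frac1\varepsilon\Big).$$

They also give an informal argument that $k$ does not account for the complexity of the problem.

The two parameters are very different. If $\mathsf d_{\rm nn}(q)\ge\operatorname{diam}(P)/\varepsilon$, then every training point is an ε-ANN of $q$. So the definition, read literally, always gives $k_\varepsilon=n$. The gap remains if one requires the two enemies to be at least $\sqrt\varepsilon\,\mathsf d_{\rm nn}(q)$ apart. For example, label the points $\pm ie_1$, $1\le i\le n/2$, by their sign. Then $k=2$, but both $ie_1$ and $-ie_1$ are ε-ANNs of $(i/\sqrt\varepsilon)e_2$.

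### 1.2 Contributions

We introduce a data structure, the *Guarded AVD*, whose space and query time depend on $P$ only through $k$. Let

$$h=\lceil d/2\rceil,\qquad\alpha=\frac d2\Big(1-\frac1h\Big).$$

Thus $\alpha=\frac d2-1$ for even $d$, and $\alpha=\frac d2-\frac d{d+1}\le\frac d2-\frac34$ for odd $d$.

▶ **Theorem 1.** *Fix $d\ge3$ and $0<\delta\le\frac14$. Let $P\subset\mathbb R^d$ be a training set of $n$ points with $k$ border points, let $0<\varepsilon\le\frac12$, and let $1\le m\le1/\varepsilon^{\alpha+\delta}$. There is a data structure that reports a valid label for every $q\in\mathbb R^d$, with*

$$\textit{Query time: } O\Big(\log\frac k\varepsilon+\frac1{m\,\varepsilon^{\alpha+\delta}}\Big)\qquad\textit{Space: } O(km).$$

*It can be built without knowledge of $K$ in expected time $O(n\log^2n+(n\log n)/\varepsilon^{c})$, where $c$ depends only on $d$.*

▶ **Corollary 2.** *Under the same assumptions, the two ends of the tradeoff are:*

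$$m=1:\qquad\textit{Query time: } O\Big(\log k+\frac1{\varepsilon^{\alpha+\delta}}\Big)\qquad\textit{Space: } O(k).$$

$$m=\frac1{\varepsilon^{\alpha+\delta}}:\qquad\textit{Query time: } O\Big(\log\frac k\varepsilon\Big)\qquad\textit{Space: } O\Big(\frac k{\varepsilon^{\alpha+\delta}}\Big).$$

Note that $\alpha+\delta\le(d-1)/2$. Hence, for every $\gamma$, the choice $m=\min(\gamma^d,1/\varepsilon^{\alpha+\delta})$ meets the query bound of [18] in space $O(k\gamma^d)$. For logarithmic query time, the space falls from about $k_\varepsilon/\varepsilon^d$ to $k/\varepsilon^{\alpha+\delta}$.

The main contribution is the replacement of $n$ or $k_\varepsilon$ by $k$. The exponent is also below the $d/2$ of [4], even when $k=n$. This is a by-product of searching small sets with known exact structures instead of scanning them. We do not claim that the exponent is optimal. Nor do we improve the construction time of [18], since our constant $c$ is large.

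## 2 Preliminaries and Intuition

**Preliminaries.** Balls are open unless stated otherwise, and $B(q,r)$ has center $q$ and radius $r$. Hidden constants may depend on $d$ and $\delta$, while exponents written $O(1)$ depend only on $d$. We use the following tools.

**Coarse searching.** For $N$ points, a nearest neighbor up to a factor of 2 can be found in $O(\log N)$ time, with $O(N)$ space and $O(N\log N)$ preprocessing [7]. The logarithmic method [10] supports insertions and queries in $O(\log^2N)$ amortized time.

**Exact searching.** For any fixed $\delta'>0$, exact nearest-neighbor queries among $N$ points admit the following bounds, with polynomial expected preprocessing time:

- space $O(N)$ and query time $O(N^{1-1/h+\delta'})$ [22];
- space $O(S^{1+\delta'})$ and query time $O(N^{1+\delta'}/S^{1/h})$, for $N\le S\le N^h$ [2];
- space $O(N^{h+\delta'})$ and query time $O(\log N)$ [13].

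Given $m\ge1$, put $S=N^{1-h\delta'}m$. Use the first structure if $S<N$, the third if $S>N^h$, and the second otherwise. This gives

$$\text{space } O(Nm)\quad\text{and query time}\quad O\big(\log N+N^{1-1/h+2\delta'}/m^{1/h}\big).\tag{1}$$

**Envelope structures.** Consider $N$ affine functions with gradients of norm at most $\mu$, on a $j$-dimensional cube $\Gamma$, where $j\le d$. For $0<\eta\le\frac12$, there is a structure of size $O(\eta^{-j/2})$ with query time $O(\log\frac1\eta)$. Given a point of $\Gamma$, it returns a function whose value there is within $\eta\mu\operatorname{diam}(\Gamma)$ of the maximum.

This follows from [1, Lemma 2.1], which gives these bounds for the minimum of concave, 1-Lipschitz, $[0,1]$-valued functions on the unit ball, with additive error $\eta$. To apply it, inscribe $\Gamma$ in the unit ball by rescaling, and divide the functions by $-2\mu\operatorname{diam}(\Gamma)$. Discard those whose value at the center exceeds the minimum by more than $\frac12$, add a common constant to the rest, and use error $\eta/2$.

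The underlying ray-shooting structure can be built in $O(N)+\eta^{-O(1)}$ time [4, Section 1]. Only our construction time uses this last statement.

**Shifted grids.** Shifted quadtrees are a standard tool [12], and we use the folklore one-third variant. For each $\omega\in\{-1,1\}^d$ there is a grid whose level-$i$ *cubes* are

$$2^i\big(z+(-1)^i\omega/3+[0,1)^d\big),\qquad z\in\mathbb Z^d,\ i\in\mathbb Z.$$

In each grid, level $i$ refines level $i+1$, and every bounded set lies in a cube. Along any axis, the level-$i$ endpoints for the two signs are at least $2^i/3$ apart. A shorter closed interval therefore avoids the endpoints for one of the signs. Choosing $6D<2^i\le12D$, we obtain:

> (S) A closed ball of radius $D>0$ lies in a cube of side at most $12D$ in one of the $2^d$ grids. The grid and the cube can be found in constant time.

Halving a cube along axes $1,\dots,d$ in turn produces the cubes of the next finer level. We call all sets arising in this process, including the cubes, *boxes*. Every box has two *halves*, and two boxes of the same grid are nested or disjoint.

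**New Ideas and Intuition.** Our starting point is that border points pierce every ball containing two classes. The proof is the ball-shrinking argument of [11, 16]; see also [15, Lemma 6].

▶ **Lemma 3.** *Let $b$ be a ball, let $x\in P\cap b$, and let $y$ be an enemy of $x$ in the closure of $b$. Then $b$ contains a border point, which can be found by scanning $P\cap b$.*

**Proof.** By shrinking $b$ about $x$, we may assume that $y$ is on its boundary. Shrink $b$ about $y$ as far as possible while its closure contains an enemy of $y$. Call the result $b_1$, and let $z$ be such an enemy on its boundary. As $x$ is interior to $b$, the ball $b_1$ is strictly smaller than $b$, so $z\in b$. All points of $P\cap b_1$ have label $l(y)$.

Now shrink $b_1$ about $z$ as far as possible while its closure contains a point labeled $l(y)$. The resulting ball is empty, and has $z$ and an enemy of $z$ on its boundary. Thus $z\in K$. ◀

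So *any* training point closer to $q$ than all border points has the exact class of $q$. This suggests adding a few points to $K$ and running ε-ANN queries on the result. The next statement, proved in Appendix A, rules this out.

▶ **Proposition 4.** *For every even $n$ and $0<\varepsilon\le\frac12$, there is a training set of $n$ points with $k=2$ and the following property. Let $R\subset\mathbb R^d$ be any finite nonempty labeled set. If every ε-ANN in $R$ of every query has a valid label, then $|R|\ge n/2$.*

The obstacle is a tiny cluster containing several classes, seen from arbitrarily many scales. We place a constant number of unlabeled *sentinels* just outside such a cluster, and ask whether some training point is closer to the query than the nearest sentinel. If no point is substantially closer, every label in the cluster is valid. If one is, and no border point is closer than the sentinel, Lemma 3 lets us answer with *any* point that beats the sentinel. This point need not be an ε-ANN, so a single small structure serves all scales.

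We also group the border points into cells holding at most $t$ of them, and search each group exactly. Only $O(k/t)$ places then need expensive structures. Reserving convex approximation for crowded regions follows Arya, da Fonseca and Mount [5]. Sentinels are what allow the cost to be charged to $K$.

## 3 Guarded AVD Construction

Fix an integer $t\ge1$, to be chosen in Section 4. As in [18], we first build a tree and then reduce it, although both steps are different here.

- *The Build step* (Section 3.1) selects anchors, which reveal the scale of a query. It also builds a fine subdivision for each grid.
- *The Reduce step* (Section 3.2) merges cells, discovering border points only as needed.
- *The Query step* (Section 3.3) chooses a grid and consults one cell or one cube.

### 3.1 The Build Step

The anchors are selected by a coarse version of the RSS algorithm [17, 19].

▶ **Lemma 5** (Anchors). *In $O(n\log^2n)$ time one can compute a nonempty set $A\subseteq P$ with $|A|\le k$ such that, for every $q$, the ball $B(q,\operatorname{dist}(q,A)/33)$ contains points of at most one class.*

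**Proof.** Let $\mathsf d_{\rm ne}(p)$ be the distance from $p$ to its nearest enemy. Number the classes in binary, and build a coarse search structure for each bit position and bit value. Every enemy of $p$ differs from it in some bit. So $O(\log n)$ queries give a value $e(p)$ with $\mathsf d_{\rm ne}(p)\le e(p)\le2\mathsf d_{\rm ne}(p)$.

Process the points by nondecreasing $e(p)$. Add $p$ to $A$ unless a coarse search in the current $A$ reports a distance below $8e(p)$. This takes $O(n\log^2n)$ time in total.

An added point $p$ is at distance at least $4e(p)$ from all earlier anchors. The balls $B(p,2e(p))$, $p\in A$, are therefore disjoint. Each contains a border point by Lemma 3, so $|A|\le k$.

Every $p\in P$ satisfies $\operatorname{dist}(p,A)<16\,\mathsf d_{\rm ne}(p)$. If $B(q,r)$ contains $p$ and an enemy of $p$, then $\mathsf d_{\rm ne}(p)<2r$, and hence $\operatorname{dist}(q,A)<33r$. ◀

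The rest of the construction is carried out separately for each grid. We use box-decomposition trees in the style of [7]. The root is $\mathbb R^d$. Every other node is a box that contains a point of $P$, and stores one such point. A node $\tau$ is of one of three kinds:

- a *leaf*, which defines the *cell* $\tau$;
- a *shrink node*, with one child $\tau'\subsetneq\tau$, which defines the cell $\tau\setminus\tau'$ with *hole* $\tau'$;
- a *split node*, whose children are its two halves, and which defines no cell.

The root is never a split node. The cells partition $\mathbb R^d$.

The initial tree $T_{\rm init}$ is the compressed tree of $P$. A node containing one point is a leaf. Any other node shrinks to the smallest box containing its points, or splits if it is already that box. This tree has $O(n)$ nodes, has at most one point per cell, and takes $O(n\log n)$ time to build [20].

Each cell will carry auxiliary data, based on the next lemma. Arya and Vigneron [8] showed that a Voronoi cell can be approximated using $O(\varepsilon^{-(d-1)/2}\log\frac1\varepsilon)$ other sites. The lemma is a searchable counterpart of their result, and is proved in Appendix A.

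▶ **Lemma 6** (Witnesses). *Let $v\in\mathbb R^d$, let $X\subset\mathbb R^d$ be finite, and let $0<\xi\le\frac12$. In $(|X|+1)\xi^{-O(1)}$ time one can build a structure of size $O(\xi^{-d/2})$ with the following behavior. Given any $q\in\mathbb R^d$, in $O(\log\frac1\xi)$ time it either*

(i) *returns a stored point $y\in X$ with $|q-y|<|q-v|$, or*

(ii) *correctly reports that $|q-x|\ge(1-\xi)|q-v|$ for all $x\in X$.*

Let $w=\tau\setminus\tau'$ be a cell whose hole is not a half of $\tau$. Let $p_w\in P$ be the point stored with $\tau'$, and let $\ell=\operatorname{diam}(\tau')$. The *sentinels* of $w$ are the $2d$ points

$$p_w\pm2\sqrt d\,\ell\,e_i,\qquad1\le i\le d.$$

For each sentinel $v$, build the structure of Lemma 6 with $X=P\cap w$ and $\xi=\varepsilon/4$. Let $Y_w\subseteq P\cap w$ be the set of points stored in these structures. All other cells have no sentinels, and for them $Y_w=\varnothing$.

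A *guard set* for a cell $w$ is a set $R_w$ of at most $t$ points, with $A\cap w\subseteq R_w\subseteq(A\cup K)\cap w$, that satisfies:

> (G) If a ball $b\subseteq w$ contains no point of $R_w$, and its closure contains $y\in R_w\cup Y_w$, then every point of $P\cap b$ has label $l(y)$.

We find guard sets by repairing violations one at a time, in the spirit of Clarkson [14].

▶ **Lemma 7** (Guards). *Given a cell $w$ and the list $P\cap w$, in $(|P\cap w|+1)(t/\varepsilon)^{O(1)}$ time one can build the witness structures of $w$, and then either find a guard set or fail. Failure occurs only if $|(A\cup K)\cap w|>t$.*

**Proof.** Start with $R=A\cap w$, and fail as soon as $|R|>t$. For every $y\in R\cup Y_w$ and every enemy $x\in P\cap w$ of $y$, test whether some ball $b\subseteq w$ avoids $R$, contains $x$, and has $y$ in its closure. If no test succeeds, (G) holds. Otherwise Lemma 3 gives a border point in $b$. It lies in $w\setminus R$, so we add it to $R$ and repeat.

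There are at most $t+1$ iterations, and $|Y_w|=O(\varepsilon^{-d/2})$. Each test is a Boolean combination of $O(t)$ polynomial inequalities of bounded degree in $d+1$ variables, namely the center and radius of $b$. It can be decided with $t^{O(1)}$ arithmetic operations, which also produce a solution of bounded algebraic degree if one exists [9]. This solution is used only in the scan of Lemma 3, at constant cost per point. ◀

Apply Lemma 7 to every cell of $T_{\rm init}$. No call fails, since $|P\cap w|\le1\le t$.

### 3.2 The Reduce Step

We now merge cells in rounds, much as clusters are merged in top trees [3]. A *chain* is a maximal downward path of nodes that are not split nodes. One round proceeds as follows.

1. At every split node with a leaf child, delete one leaf child. The node becomes a shrink node whose cell is the deleted leaf's cell. This cell still has no sentinels, and keeps its guard set.
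2. If there is only one cell, stop. Otherwise, pair consecutive nodes along each chain, leaving at most one node per chain unpaired.
3. Contracting a pair into its upper node would replace their two cells by their union, which is again a cell. Run Lemma 7 on each such union.
4. If at least half of these calls fail, stop without contracting. Otherwise, contract the successful pairs and start a new round.

Every cell has a guard set at all times. Nodes are only deleted, so every box of the tree still contains a point of $P$.

▶ **Lemma 8.** *A round with $M\ge2$ cells forms at least $M/4$ pairs. Consequently, there are $O(\log n)$ rounds.*

**Proof.** Suppose that after step 1 the tree has $L$ leaves, and hence $L-1$ split nodes. Every chain ends at a leaf or just above a split node, so there are fewer than $2L$ chains. If $N$ is the number of pairs, then $M\le2N+2L$. After step 1 the parent of every leaf is a shrink node, so every chain ending at a leaf contains a pair. Thus $L\le N$, and $M\le4N$. Every round but the last therefore removes at least $M/8$ cells. ◀

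Let $T$ be the final tree. A cube of side $s$ in the same grid is *critical* if it contains a node of $T$ of diameter at least $\varepsilon s/(6400d)$. In particular, a cube that is itself a node is critical.

▶ **Lemma 9.** *For a critical cube $\sigma$ of side $s$, one can build a structure of size $O(\varepsilon^{-d/2})$ in $\varepsilon^{-O(1)}\log n$ time. Given $q\in\sigma$, in $O(\log\frac1\varepsilon)$ time it returns $p\in P$ with*

$$|q-p|^2\le\operatorname{dist}(q,P\cap\sigma)^2+\varepsilon(s/1600)^2.$$

**Proof.** Divide $\sigma$ into grid cubes of diameter at most $\zeta s$, where $\zeta=\Theta(\varepsilon)$, and keep one point of $P$ from each nonempty one. A cube is nonempty exactly when it contains the point stored at the lowest node of $T_{\rm init}$ containing it. That node is found in $O(\log n)$ time using a centroid decomposition of $T_{\rm init}$. This thinning increases the squared distance from $q$ to its nearest point by at most $2\sqrt d\,\zeta s^2$.

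Place the origin at the center of $\sigma$. Minimizing $|q-p|^2$ amounts to maximizing the affine function $2\langle q,p\rangle-|p|^2$, whose gradient has norm at most $\sqrt d\,s$. An envelope structure on the kept points does so with error at most $\eta ds^2$. Take $\zeta$ and $\eta$ to be sufficiently small constant multiples of $\varepsilon$. ◀

▶ **Lemma 10.** *Let $\sigma$ be a cube of side $s$ that is not critical, and let $\tau$ be the lowest node of $T$ containing it. Then $\tau$ defines a cell $w$, and either*

(i) *$\sigma\subseteq w$, or*

(ii) *$w$ has sentinels, and its hole $\tau'$ satisfies $\tau'\subset\sigma$ and $\operatorname{diam}(\tau')<\varepsilon s/(6400d)$.*

**Proof.** As $\sigma$ is not critical, $\sigma\ne\tau$. If $\tau$ were a split node, one of its children would contain $\sigma$. So $\tau$ defines a cell. If (i) fails, $\sigma$ meets the hole $\tau'$. It is not contained in $\tau'$, so $\tau'\subset\sigma$. The diameter bound holds because $\sigma$ is not critical. It also shows that $\tau'$ is not a half of $\tau$. ◀

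The Guarded AVD consists of a coarse search structure on $A$ and, for each grid:

- the tree $T$, with a centroid decomposition for finding the lowest node containing a given cube;
- for each cell $w$, its witness structures and the exact structure (1) on $R_w$;
- a sorted table of the critical cubes, with their structures from Lemma 9.

Everything else, including the rest of $P$, is discarded.

### 3.3 The Query Step

A query $q$ is answered as follows.

1. Find a coarse nearest neighbor $a\in A$, and let $D=|q-a|$. If $D=0$, return $l(a)$. Otherwise use (S) to choose a grid and a cube $\sigma$, of side $s\le12D$, that contains the closure of $B(q,D)$.
2. If $\sigma$ is critical, return the label of the point given by Lemma 9.
3. Otherwise, find the cell $w$ of Lemma 10 and the exact nearest neighbor $r$ of $q$ in $R_w$. (Put $|q-r|=\infty$ if $R_w$ is empty.) If $\sigma\subseteq w$, return $l(r)$.
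4. If $|q-p_w|<D/66$, return $l(p_w)$.
5. Let $v$ be the sentinel of $w$ closest to $q$. If $|q-r|\le|q-v|$, return $l(r)$. Otherwise, query the witness structure of $v$. Return $l(y)$ if it gives a point $y$, and $l(p_w)$ if it does not.

▶ **Lemma 11.** *The returned label is valid for $q$.*

**Proof.** We may assume $D>0$. Let $\rho=D/66$, so that $\rho\ge s/792$. Since $D\le2\operatorname{dist}(q,A)$, Lemma 5 shows that $B(q,\rho)$ contains at most one class.

*Step 2.* The nearest neighbors of $q$ lie within distance $D$, and hence in $\sigma$. As $s/1600\le\rho/2$, the returned point $p$ satisfies

$$|q-p|^2\le\mathsf d_{\rm nn}(q)^2+\varepsilon(\rho/2)^2.$$

If $\mathsf d_{\rm nn}(q)\ge\rho/2$, then $p$ is an ε-ANN. Otherwise $p$ and the nearest neighbors of $q$ all lie in $B(q,\rho)$, and have the same label.

*Step 3.* Here $a\in A\cap w\subseteq R_w$, so $|q-r|\le D$. The case $q=r$ is trivial. Otherwise the ball $b=B(q,|q-r|)$ lies in $\sigma\subseteq w$, avoids $R_w$, and has $r$ on its boundary. If $P\cap b$ is empty, then $r$ is a nearest neighbor. If not, the nearest neighbors lie in $b$, and have label $l(r)$ by (G).

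*Step 4.* Both $p_w$ and the nearest neighbors of $q$ lie in $B(q,\rho)$.

*Step 5.* Let $\Lambda=|q-p_w|\ge s/792$, and let $\ell$ be the diameter of the hole $\tau'$. Lemma 10 gives $\ell<\varepsilon\Lambda/(8d)$. Some coordinate of $q-p_w$ has absolute value at least $\Lambda/\sqrt d$, so

$$|q-v|^2\le\Lambda^2-4\ell\Lambda+4d\ell^2\le(\Lambda-\ell)^2.$$

Together with $|v-p_w|=2\sqrt d\,\ell\le\varepsilon\Lambda/4$, this gives

$$(1-\varepsilon/4)\Lambda\le|q-v|\le\Lambda-\ell\le\operatorname{dist}(q,\tau').\tag{2}$$

Let $b$ be the ball about $q$ of radius $\min(|q-r|,|q-v|)$. The anchor $a$ lies in $\sigma$, and hence in $R_w$ or in $\tau'$. In either case, the radius of $b$ is at most $D$. By (2), $b\subseteq\sigma\setminus\tau'\subseteq w$. Moreover, $b$ avoids $R_w$.

If $|q-r|\le|q-v|$, the argument of step 3 applies. Otherwise $b=B(q,|q-v|)$, and there are two cases.

- A witness $y$ is returned. Then $y\in Y_w\cap b$. The nearest neighbors of $q$ also lie in $b$, and have label $l(y)$ by (G).
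- No witness is returned. Then all points of $P\cap w$ are at distance at least $(1-\varepsilon/4)|q-v|$ from $q$. So are the other points of $P$, because they lie outside $b$. By (2),
$$\mathsf d_{\rm nn}(q)\ge(1-\varepsilon/4)^2\Lambda\ge\Lambda/(1+\varepsilon),$$
and $p_w$ is an ε-ANN. ◀

## 4 Size and Time Analysis

### 4.1 Tree-size Bounds

▶ **Lemma 12.** *Each final tree has at most $32k/t$ nodes besides its root, and $O(\frac kt\log\frac1\varepsilon)$ critical cubes. Its guard sets have total size at most $2k$.*

**Proof.** The guard sets of one tree are disjoint subsets of $A\cup K$, and $|A\cup K|\le2k$.

If the Reduce step stops with one cell, the tree is just its root, and no cube is critical. Suppose instead that it stops with $M\ge2$ cells. By Lemma 8, at least $M/8$ calls failed in the last round. The corresponding unions are disjoint, and each contains more than $t$ points of $A\cup K$. Hence $M<16k/t$. There are fewer split nodes than leaves, so the tree has fewer than $2M$ nodes.

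A node $\beta$ makes a cube critical only if the cube contains $\beta$ and has side between $\operatorname{diam}(\beta)/\sqrt d$ and $6400d\operatorname{diam}(\beta)/\varepsilon$. There is at most one such cube on each of $O(\log\frac1\varepsilon)$ levels. ◀

Every cell with sentinels has its own hole, which is a node other than the root. Lemmas 6, 9 and 12, together with (1), therefore bound the space over all $2^d$ grids by

$$O\Big(km+\frac kt\cdot\frac{\log(1/\varepsilon)}{\varepsilon^{d/2}}\Big).\tag{3}$$

### 4.2 The Space-Time Tradeoff

**Proof of Theorem 1.** Correctness is Lemma 11. Set

$$t=\Big\lceil\frac{\log(1/\varepsilon)}{m\,\varepsilon^{d/2}}\Big\rceil.$$

Then (3) is $O(km)$. Since $m\le\varepsilon^{-d/2}$, the rounding changes $t$ by at most a factor of 2.

A query makes one coarse search, one table lookup, and at most one search in $T$. It also makes at most one query to a structure from Lemma 6 or Lemma 9. These take $O(\log(k/\varepsilon))$ time in total. The only other cost is at most one exact search among at most $t$ points. Take $\delta'=\delta/(2d)$ in (1). We have $\log t=O(\log\frac1\varepsilon)$ and

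$$\frac{t^{\,1-1/h+\delta/d}}{m^{1/h}}=O\Big(\frac{\log^2(1/\varepsilon)}{m\,\varepsilon^{\alpha+\delta/2}}\Big)=O\Big(\frac1{m\,\varepsilon^{\alpha+\delta}}\Big).$$

This proves the query bound.

For the construction time, note that $t=\varepsilon^{-O(1)}$. The anchors and initial trees take $O(n\log^2n)$ time. The initial calls to Lemma 7 concern $O(n)$ disjoint cells, as do the calls in any one round. Each such batch costs $n\varepsilon^{-O(1)}$, and there are $O(\log n)$ batches by Lemma 8. The exact structures cost $\varepsilon^{-O(1)}$ expected time per cell. The critical cubes cost $k\varepsilon^{-O(1)}\log n$ in total, by Lemmas 9 and 12. Summing these terms gives the stated bound. ◀

## A Proof Details

**Proof of Lemma 6.** Translate $v$ to the origin. We may discard $v$ from $X$, since it satisfies (ii). If $q=0$, then (ii) holds. For $q\ne0$, write

$$u=\frac q{|q|},\qquad\rho=\frac1{2|q|},\qquad\hat x=\frac x{|x|},\qquad x^*=\frac x{|x|^2}.$$

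The inversion $x\mapsto x^*$, also used in [15], makes the comparison with $v$ linear:

$$|q-x|<|q|\iff\langle u,x^*\rangle>\rho.\tag{4}$$

Call $x\in X$ *deep* if $|q-x|<(1-\xi)|q|$. We must find a point satisfying (4) whenever a deep point exists.

*The margin of a deep point.* A deep point satisfies $|q-x|^2<(1-\xi)|q|^2$, that is, $2\langle q,x\rangle>|x|^2+\xi|q|^2$. Dividing by $2|q||x|^2$ and applying the AM–GM inequality gives

$$\langle u,x^*\rangle>\rho+\frac{\xi|x^*|^2}{4\rho}\ge\sqrt\xi\,|x^*|.$$

Let $\varphi=\langle u,\hat x\rangle$, so that $\langle u,x^*\rangle=\varphi|x^*|$. Then $\sqrt\xi<\varphi\le1$ and $\rho<\varphi|x^*|$. It follows that

$$\langle u,x^*\rangle>\rho+\frac{\xi|x^*|}{4\varphi}.\tag{5}$$

*The structure.* Let $\lambda=\xi^{-1/(2d)}$. We build one layer for each of the $d$ values $\theta=\lambda^{-1},\dots,\lambda^{-d}$, the last of which is $\sqrt\xi$.

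In the layer for $\theta$, divide the boundary of $[-1,1]^d$ into $O(\theta^{-(d-1)})$ congruent $(d-1)$-dimensional cubes of diameter at most $\theta/4$, called *patches*. For a patch $\Gamma$, let $u_\Gamma$ be the unit vector towards its center, and let

$$X_\Gamma=\{x\in X:\langle u_\Gamma,\hat x\rangle\ge3\theta/4\}.$$

If $X_\Gamma$ is nonempty, store two items:

- a point $z\in X_\Gamma$ maximizing $|z^*|$, and write $\mu=|z^*|$;
- an envelope structure on $\Gamma$ for the functions $g\mapsto\langle g,x^*\rangle$, $x\in X_\Gamma$, with $\eta=\xi/(2\lambda^2\theta^2)\le\frac12$.

These functions have gradients of norm at most $\mu$. The additive error of the envelope structure is therefore at most

$$E=\frac{\xi\mu}{8\lambda^2\theta}.$$

The size of the layer is

$$O\Big(\theta^{-(d-1)}\big(\lambda^2\theta^2/\xi\big)^{(d-1)/2}\Big)=O\big(\lambda^{d-1}\xi^{-(d-1)/2}\big)=O(\xi^{-d/2}).$$

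There are $\xi^{-O(1)}$ patches, and each is built in $O(|X|)+\xi^{-O(1)}$ time.

*The query.* Let $g=q/\|q\|_\infty$. In each layer, locate a patch $\Gamma$ containing $g$. If $X_\Gamma$ is nonempty, take as candidates the point $z$ and the point $y$ returned by the envelope structure at $g$. Return any candidate that satisfies (4), and report (ii) if there is none. This takes $O(\log\frac1\xi)$ time.

*Correctness.* Suppose that $x$ is deep. Consider the layer with $\theta<\varphi\le\lambda\theta$, and the patch $\Gamma$ located in it. Radial projection onto the unit sphere is 1-Lipschitz outside the open unit ball, so $|u-u_\Gamma|\le\theta/4$. Hence $x\in X_\Gamma$ and $\langle u,z^*\rangle\ge\theta\mu/2$.

If $z$ satisfies (4), we are done. Otherwise $\theta\mu/2\le\rho<\varphi|x^*|$, and so

$$\frac{\xi|x^*|}{4\varphi}>\frac{\xi\theta\mu}{8\varphi^2}\ge\frac{\xi\mu}{8\lambda^2\theta}=E.$$

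The envelope structure guarantees $\langle g,y^*\rangle\ge\langle g,x^*\rangle-E$. Dividing by $|g|\ge1$ and using (5), we get $\langle u,y^*\rangle\ge\langle u,x^*\rangle-E>\rho$. Thus $y$ satisfies (4). ◀

**Proof of Proposition 4.** Let $H=3/\varepsilon$, so that $(H+1)/(H-1)\le1+\varepsilon$. Let $P$ consist of the points $\pm H^{2i}e_1$, $1\le i\le n/2$, labeled by sign. An empty ball can pass through two of these collinear points only if they are consecutive, so $k=2$.

We claim that, for each $i$, some point of $R$ has norm strictly between $H^{2i-1}$ and $H^{2i+1}$. Suppose not. Let $r$ be a point of $R$ of least norm, and let $q$ be either of the two points $\pm H^{2i}e_1$.

- If $|r|\le H^{2i-1}$, then $|q-r|\le(H+1)H^{2i-1}$ and $\operatorname{dist}(q,R)\ge(H-1)H^{2i-1}$.
- If $|r|\ge H^{2i+1}$, then $|q-r|\le(1+1/H)|r|$ and $\operatorname{dist}(q,R)\ge(1-1/H)|r|$.

In both cases, $r$ is an ε-ANN in $R$ of both queries. But each query is a training point, so only its own label is valid for it, and the two labels differ. This contradiction proves the claim. The $n/2$ ranges of norms are disjoint, so $|R|\ge n/2$. ◀
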